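# Sharp Conditions for Inference in High-Dimensional Time Dependent Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a coefficient of a sparse time series regression admits a confidence interval of parametric length, given auxiliary series, finitely many moments and polynomially decaying functional dependence. Liu, Jia and Guo gave a sufficient condition. We replace it by a polynomially weaker one, using a debiased estimator that balances the target and auxiliary designs jointly. Over a wide range of dimensions, the condition familiar from independent Gaussian data already suffices. Beyond this range a new term appears, which grows sublinearly in the sparsity. A minimax lower bound shows that our condition is necessary up to logarithmic factors. This holds for every dimension when dependence decays slowly, and for a range containing that of the earlier theorem when it decays quickly.

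*Key words and phrases:* Debiased Lasso, functional dependence, heavy tails, minimax lower bound, transfer learning.

## 1 Introduction

A short time series often comes with longer series that follow similar regression models. For independent data, the resulting gain in estimation was quantified by Li et al. (2022), and He et al. (2024) made it robust to covariate shift. Tian and Feng (2023) and Li et al. (2024) constructed confidence intervals. Lower bounds for interval length are due to Cai and Guo (2017) for one sample, and to Meng and Li (2026) for sources with bounded coordinatewise discrepancy. Voltarelli and Oliveira (2026) studied debiasing under weakened tail assumptions.

For a single series, Wu and Wu (2016) and Han and Tsay (2020) analyzed the Lasso through Nagaev inequalities. Inference was developed by Chernozhukov et al. (2021), Yuan and Guo (2022) and Adamek et al. (2023). Under finite moments, powers of the dimension enter the penalty levels or growth conditions of these papers. Wong et al. (2020) and Liu and Zhang (2021) avoid such powers by assuming dependence that decays faster than any polynomial.

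The closest work is Liu, Jia and Guo (to appear), hereafter LJG, who prove asymptotic normality of a debiased transfer estimator under functional dependence. We improve the finite-moment case of their theorem and determine how far it can be improved. For example, take a target series of length $n_0$ with $p$ weakly dependent covariates having eight moments, and ignore logarithms.

- LJG need $p\lesssim n_0^{3/2}$, and their penalty has the Gaussian order only for $p\lesssim n_0$.
- Our theorem applies for $p\ll n_0^7$, and the Gaussian conditions on sparsity and similarity suffice for $p\ll n_0^4$.

Several of our tools are known. Data-dependent penalty loadings appear in Belloni et al. (2012). Lower bounds for heavy-tailed independent designs, and their extension from sparse vectors by Maurey's sampling argument, are due to Oliveira (2016) and Lecué and Mendelson (2017). Debiasing by balancing follows Javanmard and Montanari (2014) and Athey et al. (2018). The associated duality goes back to Donoho (1994); see also Armstrong et al. (2020). The new elements are a one-sided design inequality under polynomial functional dependence, the joint balancing of two samples, and the least favorable time series.

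Section 2 describes the method, Section 3 states the results, and Section 4 records their limits. The proofs are in the Supplementary Material that follows.

We write $|v|_a$ for the $\ell_a$ norm of a vector and $\|Y\|_a$ for the $L^a$ norm of a random variable. For $u,z\in\mathbb R^n$, whatever the length $n$, put $\langle u,z\rangle=u^\top z/n$, $\|u\|_{n,a}=n^{-1/a}|u|_a$ and $\|u\|_n=\|u\|_{n,2}$. Column $c$ of $X$ is $X_c$, and $L=\log p$. The relation $a\ll b$ means $a/b\to0$. Constants $C$ may change between lines.

## 2 Methodology

### 2.1 Model

We observe independent samples
$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k},\qquad k=0,\dots,M.$$
The target coefficient $\beta^*=w^{(0)}$ has at most $s_0\ge1$ nonzero entries. Samples $1,\dots,M$ are the informative sources, so that $|\beta^*-w^{(k)}|_1\le h$. As in LJG, $M$ is fixed.

Let source 1 be the largest, and write $w=w^{(1)}$ and $\delta=\beta^*-w$. This source contains at least a fraction $1/M$ of the auxiliary data, and we use it alone. The lower bound allows the use of all sources. Throughout, $n_1\ge n_0\to\infty$ and $\log n_1=O(L)$.

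In each sample, the covariates and errors are centered processes
$$x_i=H(\dots,\eta_{i-1},\eta_i),\qquad \epsilon_i=G(\dots,\xi_{i-1},\xi_i),$$
where $(\eta_i)$ and $(\xi_i)$ are i.i.d. sequences, independent of each other. Let $x_t'$ and $\epsilon_t'$ be obtained by replacing the innovation at time 0 with an independent copy. The functional dependence measures (Wu, 2005) are
$$\phi_t=\sup_{|v|_2=1}\|v^\top(x_t-x_t')\|_\iota,\qquad \Delta_t=\|\epsilon_t-\epsilon_t'\|_q.$$

**Condition 1.** There are constants $\iota>2$ and $\alpha,c_0,C_X>0$ such that, in each sample, $\Sigma=\mathbb E x_ix_i^\top$ has smallest eigenvalue at least $c_0$, and $\sum_{t\ge m}\phi_t\le C_X(m+1)^{-\alpha}$ for all $m\ge0$.

**Condition 2.** In each sample, $\Delta=\sum_{t\ge0}\Delta_t<\infty$ for some $q<\infty$ with $1/q+1/\iota\le1/2$. The law of the error process is fixed, apart from a scale factor in $[1/2,1]$. The spectral density of the target errors is bounded away from zero.

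Condition 1 implies $\|v^\top x_i\|_\iota\le C_X|v|_2$. The covariances of different samples may be unrelated, and their inverses need not be sparse. Coefficients and covariate laws may vary with the sample sizes, so our conclusions are uniform over them.

### 2.2 Weighted transfer estimator

Fix $r$ with $2q/(q-2)\le r\le\iota$. For example, $r=4$ works if $q,\iota\ge4$. Define
$$\omega_c^{(k)}=1\vee\|X_c^{(k)}\|_{n,r},\qquad |v|_\omega=\sum_c\omega_c|v_c|,\qquad \lambda_k=c_\lambda\sqrt{L/n_k},$$
where the constant $c_\lambda$ is at least $8\Delta$ for both samples. We use the two steps of Li et al. (2022) with weighted penalties:
$$\hat w\in\arg\min_b\Big\{\tfrac12\|y^{(1)}-X^{(1)}b\|_n^2+\lambda_1|b|_{\omega^{(1)}}\Big\},\tag{2.1}$$
$$\hat\delta\in\arg\min_b\Big\{\tfrac12\|y^{(0)}-X^{(0)}(\hat w+b)\|_n^2+\lambda_0|b|_{\omega^{(0)}}\Big\},\qquad \hat\beta=\hat w+\hat\delta.\tag{2.2}$$

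### 2.3 Two-sample debiased estimator

Fix a coordinate $j$, and put
$$\bar\alpha=\min\Big(\alpha,\frac12-\frac1\iota\Big),\qquad\theta=1-\frac2\iota,\qquad \varrho_n=\frac{L^2p^{1/\iota}}{n^{1/2+\bar\alpha}},\qquad R=\sqrt{\frac{n_1}{n_0L}}.$$
The two balancing tolerances are based on
$$\mu_*(n)=\sqrt{L/n}+\varrho_n^{1/\theta},\qquad \mu_*'=\sqrt{L/n_0}+\varrho_{n_0}^{1/\theta}(1\vee R)^{1-1/\theta}\le\mu_*(n_0).$$
For a slowly diverging sequence $a_n$, set $\mu=a_n\mu_*(n_0)$ and $\mu'=a_n\mu_*'$.

Weights $z\in\mathbb R^{n_0}$ and $z'\in\mathbb R^{n_1}$ leave the imbalances
$$t=e_j-X^{(0)\top}z/n_0,\qquad t'=t-X^{(1)\top}z'/n_1.$$
With $\bar\omega=\omega^{(0)}+\omega^{(1)}$, let $(\hat z,\hat z')$ solve the convex program
$$\min\|z\|_n^2\quad\text{subject to}\quad |z|_\infty\le n_0^{1/4},\quad \|z'\|_n\le R,\quad |t_c|\le\mu\bar\omega_c,\quad |t_c'|\le\mu'\bar\omega_c\quad(c\le p).\tag{2.3}$$
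The estimator is
$$\hat b_j=\hat w_j+\langle\hat z,y^{(0)}-X^{(0)}\hat w\rangle+\langle\hat z',y^{(1)}-X^{(1)}\hat w\rangle.\tag{2.4}$$
Dependence can create sample correlations that persist through the entire target series and cannot be balanced within it. The last term of (2.4) uses the source to remove the bias they cause.

We estimate the variance by banding, as in Wu and Pourahmadi (2009), Yuan and Guo (2022) and LJG. Let $\hat\epsilon=y^{(0)}-X^{(0)}\hat\beta$ and $\hat\gamma_k=n_0^{-1}\sum_{i\le n_0-k}\hat\epsilon_i\hat\epsilon_{i+k}$. Let $\hat\Gamma$ have entries $\hat\gamma_{|i-i'|}\mathbb I(|i-i'|\le l)$, and set $\hat\sigma^2=\hat z^\top\hat\Gamma\hat z/n_0$.

## 3 Theoretical Results

### 3.1 Convergence rates

The following result takes the place of entrywise concentration of the sample covariance.

**Proposition 1.** *Let $X$ be a design of length $n$ satisfying Condition 1, with weights $\omega$. Suppose that $L\ll n$ and $\log n=O(L)$, and let $\nu\gg\sqrt{L/n}$ and $\bar\nu\gg\mu_*(n)$ be deterministic. There is a random $Q\in[0,\infty)^p$ with $|Q|_\iota=O_{\mathbb P}(\varrho_n)$ that has the following property. For each $\varepsilon\in(0,1)$ there is a constant $K$ such that, with $\tau_c=\nu\omega_c+\min(KQ_c,\bar\nu)$ and with probability tending to one:*

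*(i) For every $v\in\mathbb R^p$, $\ (1-\varepsilon)|\Sigma^{1/2}v|_2\le\|Xv\|_n+\sum_c\tau_c|v_c|$.*

*(ii) For every $a\in\mathbb R^p$, with $A=|\Sigma^{-1/2}a|_2/(1-\varepsilon)$, some $z\in\mathbb R^n$ satisfies*
$$\|z\|_n\le A,\qquad |z|_\infty\le AK,\qquad |a_c-\langle X_c,z\rangle|\le A\tau_c\quad(c\le p).$$

**Theorem 1.** *Assume Conditions 1 and 2, and $s_0\mu_*(n_1)^2\to0$. Then*
$$|\hat\beta-\beta^*|_1=O_{\mathbb P}\Big(s_0\sqrt{\frac L{n_1}}+h\Big),\qquad \|X^{(0)}(\hat\beta-\beta^*)\|_n^2=O_{\mathbb P}\Big(\frac{s_0L}{n_1}+\min\Big\{h\sqrt{\frac L{n_0}},h^2\Big\}\Big).$$

These are the rates known for independent Gaussian data. In contrast to Theorem 1 of LJG, they contain no power of $p$, and the sparsity is restricted only through the source sample size.

### 3.2 Asymptotic normality

Define
$$\Pi=\frac{p^{1/\iota}}{n_0^{\bar\alpha}},\qquad \mathcal B(k,m)=\frac{kL+L^3\,\Pi\,k^{1-2/\iota}}{\sqrt m},\qquad k_0=s_0\wedge\big(1\vee h\sqrt{n_0/L}\big).$$
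The quantity that governs inference is
$$\mathcal E=\mathcal B(k_0,n_0)+\min\Big\{\mathcal B(s_0,n_1),\ \sqrt{s_0Ln_0/n_1}\Big\}.\tag{3.1}$$
Its first term is the cost of the contrast. Its second is the cost of estimating the shared coefficients. We distinguish a main regime and two extreme ones.

- **(a)** If $h\sqrt{n_0/L}\le s_0$ and the minimum in (3.1) equals $\mathcal B(s_0,n_1)$, use (2.4).
- **(b)** If $h\sqrt{n_0/L}\le s_0$ and the minimum is smaller, omit the last term of (2.4).
- **(c)** If $h\sqrt{n_0/L}>s_0$, omit that term and replace both $\hat w$ and $\hat\beta$ by the estimator (2.1) computed on the target sample.

**Theorem 2.** *Assume Conditions 1 and 2, and $\mathcal E\to0$. Choose $a_n\to\infty$ with $a_n\mathcal E\to0$, and choose $l$ with $1\ll l\ll n_0^{\min(1/4,\,1-2/q)}$. Then (2.3) is feasible with probability tending to one, $\|\hat z\|_n^2\le\{(\Sigma^{(0)})^{-1}\}_{jj}+o_{\mathbb P}(1)$, $\hat\sigma=O_{\mathbb P}(1)$, and*
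$$\sqrt{n_0}\,(\hat b_j-\beta_j^*)/\hat\sigma\xrightarrow{D}N(0,1).$$

**Remark 1.** If $p\le n_0^{1+\iota\bar\alpha}/L^{3\iota}$, then $L^3\Pi k^\theta/\sqrt m\le(k/\sqrt m)^\theta$ for all $m\ge n_0$. In this range Theorem 2 needs only the Gaussian condition
$$s_0\log p/\sqrt{n_1}+h\sqrt{\log p}\to0.$$

**Remark 2.** Put $\tilde\alpha=\min(\alpha,1/2-2/\iota)$. In the finite-moment case, the argument of LJG (Sections S3 and S4 of their supplement) requires $\iota>4$,
$$s_0\big(\sqrt{L/n_0}+p^{4/\iota}n_0^{-1/2-\tilde\alpha}\big)\lesssim1,\qquad \sqrt{n_0}\,\{s_0\lambda_w\lambda_\delta+\lambda_\delta C_\Sigma h+(C_\Sigma h)^2\}\to0.$$
Here $C_\Sigma\gtrsim1$ measures covariate shift, $\lambda_w\gtrsim\sqrt{L/n_1}$, and $\sqrt{n_0}\lambda_\delta\gtrsim\sqrt L+p^{2/\iota}n_0^{-\tilde\alpha}$. Since $p^{2/\iota}n_0^{-\tilde\alpha}\ge p^{1/\iota}\Pi$, these requirements imply $\mathcal E\to0$.

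### 3.3 Lower bound

Let $\mathcal P$ consist of the models of Section 2.1 with the following two properties. Condition 1 holds with $c_0=1/2$ and $C_X=3\|Z\|_\iota$, where $Z\sim N(0,1)$. The errors in each sample are i.i.d. normal with variance in $[1/2,1]$. Theorem 2 holds uniformly over $\mathcal P$.

**Theorem 3.** *Suppose that $s_0\wedge\sqrt{n_0}h\to\infty$ and $s_0^2\ll p$. Suppose also that $\alpha\le1/2-1/\iota$ or $p\le n_0^{\iota/2}$. If $\mathcal E\ge(\log p)^{13}$, then for every $\Lambda>0$,*
$$\liminf_{n_0\to\infty}\ \inf_{\tilde b}\ \sup_{\mathcal P}\ \mathbb P\big(\sqrt{n_0}\,|\tilde b-\beta_j^*|\ge\Lambda\big)\ge\frac12,$$
*where the infimum is over all estimators based on the $M+1$ samples.*

**Example 1.** Let $\iota=8$, $\alpha=1/4$, $p=n_0^4$, $n_1=n_0^{3/2}$ and $h\gg n_0^{-1/2}$. Up to logarithms, root-$n_0$ inference is possible exactly when
$$s_0\ll n_0^{1/3},\qquad\text{or}\qquad h\ll n_0^{-1/6}\ \text{ and }\ s_0\ll n_0^{2/3}.$$
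Independent Gaussian data would allow $h\ll1$ and $s_0\ll n_0^{3/4}$. Without the last term of (2.4), our proof would reach only $s_0\ll n_0^{7/12}$.

## 4 Discussion

Theorems 2 and 3 locate the boundary of root-$n_0$ inference up to logarithms. They leave it undetermined when both $\alpha>1/2-1/\iota$ and $p>n_0^{\iota/2}$, and the lower bound does not cover $h=O(n_0^{-1/2})$ or $s_0^2\gtrsim p$. We do not treat the exponential-moment case of LJG. We take the informative sources as given, although any selector that is correct with probability tending to one can supply them. The tuning uses $\iota$ and $\alpha$, and the choice of regime uses $s_0$ and $h$. Finally, our proofs rely on independence between covariates and errors, which some of the single-series papers cited above do not require.

# Supplementary Material

Section S1 establishes the design inequality in Proposition 1. The rates in Theorem 1 are derived in Section S2, and the limit law in Theorem 2 in Section S3. Section S4 constructs the least favorable processes for Theorem 3.

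## S1 Proof of Proposition 1

Condition 1 remains true when $\alpha$ is decreased, so we take $\alpha=\bar\alpha$. Write $\psi(x)=|x|\wedge1$ and $|v|_\Sigma=|\Sigma^{1/2}v|_2$, and let $\mathbb P_n$ denote the average over $i\le n$. A family of functions of independent variables is called *read-$m$* if each variable enters at most $m$ of the functions.

**Lemma 1.** *Let $W_1,\dots,W_n\in[0,1]$ be read-$m$, with common mean $\bar w$. For $x>0$,*
$$\mathbb P(\mathbb P_nW<\bar w-x)\le e^{-2nx^2/m},\qquad \mathbb P(\mathbb P_nW>2\bar w+mx/n)\le e^{-x}.$$

**Proof.** Bounds of this kind are known (Gavinsky et al., 2015). The generalized Hölder inequality of Finner (1992) gives
$$\mathbb Ee^{u\sum_iW_i}\le\prod_i(\mathbb Ee^{umW_i})^{1/m},\qquad u\in\mathbb R.$$
Hoeffding's lemma yields the first bound. For the second, take $u=1/m$ and use $\mathbb Ee^{W_i}\le e^{2\bar w}$. ∎

We use dyadic approximations, as do Wu and Wu (2016). Ours retain the influential lags as well as the recent ones.

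**Lemma 2.** *Let $\mathcal L_m=\{0,\dots,m-1\}\cup\{t:\phi_t>C_Xm^{-1-\alpha}\}$ and $x_i^{[m]}=\mathbb E(x_i\mid\eta_{i-t},\,t\in\mathcal L_m)$. Then $(x_i^{[m]})_i$ is read-$2m$, and*
$$\|v^\top(x_i-x_i^{[m]})\|_\iota\le Cm^{-1/2-\alpha}|v|_2.$$

**Proof.** Condition 1 gives $|\mathcal L_m|\le2m$ and $\sum_{t\notin\mathcal L_m}\phi_t^2\le C_X^2m^{-1-2\alpha}$. Reveal the innovations $\eta_{i-t}$, $t\notin\mathcal L_m$, one at a time. The martingale difference at lag $t$ is a conditional expectation of the change in $v^\top x_i$ caused by resampling $\eta_{i-t}$. Its $L^\iota$ norm is therefore at most $\phi_t|v|_2$. Burkholder's inequality completes the proof. ∎

The increments $g_i^{[m]}=x_i^{[2m]}-x_i^{[m]}$ are thus read-$4m$, and $\|v^\top g_i^{[m]}\|_\iota\le\vartheta_m|v|_2$ with $\vartheta_m=Cm^{-1/2-\alpha}$. Let $\kappa_m=mL/n$, and let $N_{m,c}$ be the $\|\cdot\|_{n,\iota}$ norm of $(g_{ic}^{[m]})_{i\le n}$. Then $\|N_{m,c}\|_\iota\le\vartheta_m$.

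**Lemma 3.** *Let $d\ge1$ and $\kappa_m<1$. With probability at least $1-2/p$, every $v$ with $|v|_2\le1$ and $|v|_1\le\sqrt d$ satisfies*
$$\mathbb P_n\psi(v^\top g^{[m]})\le C\Big\{\vartheta_m+(\vartheta_m^2d\kappa_m)^{1/3}+\kappa_m^{1-1/\iota}\sum_c|v_c|N_{m,c}\Big\}.$$

**Proof.** Drop the index $m$. Split $g=g^\flat+g^\sharp$, where $g_{ic}^\flat=g_{ic}\mathbb I(\kappa g_{ic}^2\le\vartheta^2)$. Apply the second bound of Lemma 1, with $x=2L$, to the variables $(\kappa g_{ic}^2/\vartheta^2)\wedge1$, whose mean is at most $\kappa$. With probability at least $1-1/p$, their average is at most $10\kappa$ for every $c$. In particular, at most a fraction $10\kappa$ of the entries in each column of $g^\sharp$ are nonzero. By Hölder's inequality,
$$\|g^\flat_{\cdot c}\|_n^2\le10\vartheta^2,\qquad\|g^\sharp_{\cdot c}\|_{n,1}\le(10\kappa)^{1-1/\iota}N_c.\tag{S1.1}$$

Put $J_0=(\vartheta\sqrt d/\kappa)^{2/3}$. If $J_0<1$, then $\vartheta\sqrt d\le(\vartheta^2d\kappa)^{1/3}$, and the claim follows from (S1.1) and the triangle inequality.

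Otherwise let $J=\lceil J_0\rceil$, and let $\mathcal V$ be the set of averages of $J$ vectors from $\{0,\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_p\}$. Then $|\mathcal V|\le p^{2J}$. Lemma 1 with $x=3JL$ shows that, with probability at least $1-1/p$,
$$\mathbb P_n\psi(\tilde v^\top g)\le2\vartheta|\tilde v|_2+12J\kappa\qquad\text{for all }\tilde v\in\mathcal V.\tag{S1.2}$$

Fix data satisfying (S1.1) and (S1.2), and fix $v$. Let $\tilde v$ be the average of $J$ independent vectors, each equal to $\operatorname{sign}(v_c)\sqrt d\,e_c$ with probability $|v_c|/\sqrt d$, and to zero with the remaining probability. Write $\tilde{\mathbb E}$ for expectation over this sampling. Then $\tilde{\mathbb E}\tilde v=v$, $\tilde{\mathbb E}|\tilde v_c|=|v_c|$ and $\tilde{\mathbb E}|\tilde v|_2\le1+\sqrt{d/J}$. Moreover,
$$\tilde{\mathbb E}\,\mathbb P_n\{(v-\tilde v)^\top g^\flat\}^2\le\frac{10\vartheta^2d}J,\qquad \tilde{\mathbb E}\,\mathbb P_n|(v-\tilde v)^\top g^\sharp|\le2\sum_c|v_c|\,\|g^\sharp_{\cdot c}\|_{n,1}.$$
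Average the inequality $\psi(v^\top g_i)\le\psi(\tilde v^\top g_i)+|(v-\tilde v)^\top g_i|$ over $i$ and $\tilde v$. The claim follows because $\vartheta\sqrt{d/J}$ and $J\kappa$ are both at most $2(\vartheta^2d\kappa)^{1/3}$. ∎

**Proof of Proposition 1.** Let $d=\lceil\nu^{-2}\rceil$, so that $dL\ll n$. Choose integers $m_0\to\infty$ with $m_0dL\ll n$. All sums over $m$ below run over $m_0,2m_0,4m_0,\dots$. Define
$$Q_c=\sum_m(\kappa_m\wedge1)^{1-1/\iota}N_{m,c}.$$
There are $O(L)$ terms with $\kappa_m<1$. Each has $L^\iota$ norm at most $C(L/n)^{1/2+\alpha}$, because $\alpha\le1/2-1/\iota$. The norms of the remaining terms are bounded by a geometric series of the same order. Hence $\mathbb E|Q|_\iota^\iota\le C\varrho_n^\iota$.

*Step 1: sparse vectors.* Choose $B\ge1$ with $C_X^\iota B^{2-\iota}\le c_0\varepsilon/4$, and let $f(x)=x^2\wedge B^2$. Every unit vector $v$ then satisfies $\mathbb Ef(v^\top x_i)\ge(1-\varepsilon/4)|v|_\Sigma^2$.

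The $d$-sparse unit vectors have a $1/p$-net with at most $p^{3d}$ points. Since $n/m_0\gg dL$, the first bound of Lemma 1 gives, uniformly on the net,
$$\mathbb P_nf(v^\top x^{[m_0]})\ge\mathbb Ef(v^\top x_i^{[m_0]})-o_{\mathbb P}(1).$$
Extending this to all $d$-sparse unit vectors costs $O_{\mathbb P}(p^{-1/2})$, because $f$ is Lipschitz and $\mathbb E|x_i^{[m_0]}|_2\le C_X\sqrt p$. Replacing $x_i^{[m_0]}$ by $x_i$ in the expectation costs $o(1)$, by Lemma 2.

We have $x_i=x_i^{[m_0]}+\sum_mg_i^{[m]}$ almost surely, and $|f(x+y)-f(x)|\le2B^2\psi(y)$. The function $\psi$ is subadditive. Apply Lemma 3 when $\kappa_m<1$, with total failure probability $O(L/p)$. When $\kappa_m\ge1$, use $\mathbb P_n\psi(v^\top g^{[m]})\le\sum_c|v_c|N_{m,c}$. Since $\alpha>0$,
$$\sum_m\{\vartheta_m+(\vartheta_m^2d\kappa_m)^{1/3}\}\le C\sum_m\{m^{-1/2-\alpha}+(m^{-2\alpha}dL/n)^{1/3}\}\to0.$$
Thus, with probability tending to one, all $d$-sparse unit vectors satisfy
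$$\mathbb P_nf(v^\top x)\ge(1-\varepsilon/2)|v|_\Sigma^2-CB^2\sum_cQ_c|v_c|.\tag{S1.3}$$

Introduce the norm
$$\|u\|_{(K)}=\max\{\langle z,u\rangle:\|z\|_n\le1,\ |z|_\infty\le K\}\le\|u\|_n.$$
Let $z^\circ$ be $Xv$ clipped at $\pm B$, and put $z=z^\circ/\max(\|z^\circ\|_n,|v|_\Sigma)$. Then $\|z\|_n\le1$, $|z|_\infty\le B/\sqrt{c_0}$, and
$$\langle z,Xv\rangle\ge\min\{|v|_\Sigma,\ \mathbb P_nf(v^\top x)/|v|_\Sigma\}.$$
For a large constant $K$, (S1.3) and homogeneity therefore give
$$(1-\varepsilon/2)|v|_\Sigma\le\|Xv\|_{(K)}+K\sum_cQ_c|v_c|\qquad\text{for all $d$-sparse }v.\tag{S1.4}$$

*Step 2: all vectors.* Given $v\ne0$, let $\tilde v$ be the average of $d$ independent vectors, each equal to $\operatorname{sign}(v_c)|v|_\omega e_c/\omega_c$ with probability $\omega_c|v_c|/|v|_\omega$. Again $\tilde{\mathbb E}\tilde v=v$ and $\tilde{\mathbb E}|\tilde v_c|=|v_c|$. Because $\|X_c\|_n\le\omega_c$, we also have $\tilde{\mathbb E}\|X(\tilde v-v)\|_n^2\le|v|_\omega^2/d$. Applying (S1.4) to $\tilde v$ and using Jensen's inequality yields
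$$(1-\varepsilon/2)|v|_\Sigma\le\|Xv\|_{(K)}+\nu|v|_\omega+K\sum_cQ_c|v_c|.$$

For any deterministic $x>0$, the identity $\theta\iota=\iota-2$ gives
$$\sum_c(KQ_c)^2\,\mathbb I(KQ_c>x)\le K^\iota|Q|_\iota^\iota\,x^{2-\iota}=O_{\mathbb P}\{(\varrho_n^{1/\theta}/x)^{\iota-2}\}.\tag{S1.5}$$
At $x=\bar\nu$ this is $o_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, the coordinates with $KQ_c>\bar\nu$ contribute $o_{\mathbb P}(1)|v|_2$, which can be absorbed on the left. Hence, with probability tending to one,
$$(1-\varepsilon)|v|_\Sigma\le\|Xv\|_{(K)}+\sum_c\tau_c|v_c|\qquad\text{for all }v.\tag{S1.6}$$
This proves (i).

*Step 3: duality.* By (S1.6), $a^\top v\le A\|Xv\|_{(K)}+A\sum_c\tau_c|v_c|$ for all $v$. The right side is the support function of the compact convex set
$$\{X^\top z/n+t:\ \|z\|_n\le A,\ |z|_\infty\le AK,\ |t_c|\le A\tau_c\}.$$
By the separating hyperplane theorem, this set contains $a$. This proves (ii). ∎

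## S2 Proof of Theorem 1

**Lemma 4.** *In either sample, $\max_c|\langle X_c,\epsilon\rangle|/\omega_c\le4\Delta\sqrt{L/n}$ with probability tending to one.*

**Proof.** Condition on $X$. Write $\epsilon_i=\sum_{t\ge0}\epsilon_{i,t}$, where
$$\epsilon_{i,t}=\mathbb E(\epsilon_i\mid\mathcal F_{i-t})-\mathbb E(\epsilon_i\mid\mathcal F_{i-t-1}),\qquad\mathcal F_i=\sigma(\xi_{i'}:i'\le i).$$
For fixed $t$, these are martingale differences in $i$, and $\|\epsilon_{i,t}\|_q\le\Delta_t$. We may ignore lags with $\Delta_t=0$.

Put $V_{i,t}=\epsilon_{i,t}^2+\mathbb E(\epsilon_{i,t}^2\mid\mathcal F_{i-t-1})$ and $W_t=\|V_{\cdot,t}\|_{n,q/2}$. Then $\mathbb EW_t\le2\Delta_t^2$. The ergodic theorem gives $\mathbb P(W_t>3\Delta_t^2)\to0$ for each fixed $t$. Since $2/r+2/q\le1$, Hölder's inequality gives
$$\sum_i(x_{ic}/\omega_c)^2V_{i,t}\le nW_t\qquad\text{for all }c.$$

Theorem 2.1 of Bercu and Touati (2008) states that a square integrable martingale $S$ starting at zero satisfies
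$$\mathbb P(|S_n|\ge x,\ [S]_n+\langle S\rangle_n\le y)\le2e^{-x^2/(2y)},$$
where $[S]$ and $\langle S\rangle$ are its total and predictable quadratic variations. Thus $Z_t=\max_c|\sum_ix_{ic}\epsilon_{i,t}|/(\omega_c\sqrt{nL})$ satisfies
$$\mathbb P(Z_t>u\Delta_t)\le\mathbb P(W_t>y\Delta_t^2)+2p^{1-u^2/(2y)}.$$
Taking $u=y=3$ shows that $\mathbb P(Z_t>3\Delta_t)\to0$ for fixed $t$. Taking $y=u^{3/2}$ and integrating over $u$ shows that $\mathbb EZ_t\le C\Delta_t$ for all $t$. Consequently, for every fixed $t_0$,
$$\mathbb P\Big(\sum_tZ_t>4\Delta\Big)\le o(1)+C\sum_{t>t_0}\Delta_t/\Delta.$$
None of these bounds depends on $X$. Let $t_0\to\infty$. ∎

**Proof of Theorem 1.** We have $\mathbb E\omega_c^2\le1+C_X^2$. If $v$ is independent of a design $X$, Markov's inequality therefore gives
$$|v|_\omega=O_{\mathbb P}(|v|_1),\qquad\|Xv\|_n=O_{\mathbb P}(|v|_2).\tag{S2.1}$$
On the event of Lemma 4, a weighted Lasso $\hat b$ with response $Xb^*+\epsilon$ satisfies, for every $b$,
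$$\|X(\hat b-b^*)\|_n^2+2\lambda|\hat b|_\omega\le\|X(b-b^*)\|_n^2+2\lambda|b|_\omega+\lambda|\hat b-b|_\omega.\tag{S2.2}$$

Consider the source first. Let $u=\hat w-w$ and $T=s_0\lambda_1+h$. Let $S$ be the support of $\beta^*$, and put $W^2=\sum_{c\in S}\omega_c^2=O_{\mathbb P}(s_0)$. Since $w=-\delta$ outside $S$, (S2.2) with $b=w$ gives
$$\|Xu\|_n^2+\lambda_1|u|_\omega\le4\lambda_1W|u|_2+4\lambda_1|\delta|_\omega.$$
Apply Proposition 1(i) with $\nu=\bar\nu$ and $\mu_*(n_1)\ll\nu\ll s_0^{-1/2}$. It gives $|u|_2\le C\|Xu\|_n+C\nu|u|_\omega$. Because $W\nu=o_{\mathbb P}(1)$, substitution yields
$$\|X^{(1)}u\|_n^2=O_{\mathbb P}(\lambda_1T),\qquad|u|_{\omega^{(1)}}=O_{\mathbb P}(T),\qquad|u|_2=O_{\mathbb P}(T/\sqrt{s_0}).\tag{S2.3}$$

In the second step, $b^*=\delta-u$ is independent of the target sample. By (S2.2),
$$\|X^{(0)}(\hat\beta-\beta^*)\|_n^2+\lambda_0|\hat\delta|_{\omega^{(0)}}\le\|X^{(0)}(b-b^*)\|_n^2+3\lambda_0|b|_{\omega^{(0)}}.$$
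With (S2.1), the choice $b=b^*$ gives $|\hat\beta-\beta^*|_1\le4|b^*|_{\omega^{(0)}}=O_{\mathbb P}(T)$.

The choices $b=b^*$, $b=\delta$ and $b=0$ bound the prediction error, in probability, by constant multiples of
$$\lambda_0T,\qquad T^2/s_0+\lambda_0h,\qquad s_0\lambda_1^2+h^2,$$
respectively. Using the first bound when $h\ge s_0\lambda_1$, and the second otherwise, gives $O_{\mathbb P}(s_0\lambda_1^2+\lambda_0h)$. Together with the third bound, this proves the theorem. ∎

## S3 Proof of Theorem 2

The assumption $\mathcal E\to0$ implies $L\ll n_0$. Since $\varrho_{n_1}\le\varrho_{n_0}\sqrt{n_0/n_1}\le\varrho_{n_0}/R$, we have
$$\mu_*(n_1)\le\mu_*(n_0)\sqrt{n_0/n_1},\qquad R\mu_*(n_1)\le n_0^{-1/2}+R(\varrho_{n_0}/R)^{1/\theta}.\tag{S3.1}$$

**Lemma 5.** *Program (2.3) is feasible with probability tending to one, and its value is at most $\{(\Sigma^{(0)})^{-1}\}_{jj}+o_{\mathbb P}(1)$.*

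**Proof.** Fix $\varepsilon$. Apply Proposition 1(ii) to the target with $a=e_j$, $\nu=\sqrt{a_n}\,\mu_*'$ and $\bar\nu=\sqrt{a_n}\,\mu_*(n_0)$. Then $A^2=\{(\Sigma^{(0)})^{-1}\}_{jj}/(1-\varepsilon)^2$ is bounded. For large $n_0$, the resulting $z$ satisfies
$$\|z\|_n\le A,\qquad|z|_\infty\le n_0^{1/4},\qquad|t_c|\le2A\bar\nu\omega_c^{(0)}\le\mu\bar\omega_c.$$
If $R\le1$, then $\mu'=\mu$, and we take $z'=0$.

If $R>1$, let $\tilde t_c=\operatorname{sign}(t_c)(|t_c|-2A\nu\omega_c^{(0)})_+$. Then $|\tilde t_c|\le AKQ_c\,\mathbb I(KQ_c>\nu)$. We have $\varrho_{n_0}^{1/\theta}/\nu\le a_n^{-1/2}R^{1/\theta-1}$ and $(1/\theta-1)(\iota-2)=2$. Hence (S1.5) gives $|\tilde t|_2=o_{\mathbb P}(R)$.

Now apply Proposition 1(ii) to the source, with both tolerances equal to $\sqrt{a_n}\,\mu_*(n_1)$ and with $a=\tilde t$. A random $a$ is allowed because the proposition holds for all $a$ simultaneously. With probability tending to one, we obtain $z'$ with $\|z'\|_n\le R$ and
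$$|\tilde t_c-\langle X_c^{(1)},z'\rangle|\le2R\sqrt{a_n}\,\mu_*(n_1)\,\omega_c^{(1)}\le2\nu\omega_c^{(1)},$$
where the last step uses (S3.1). Therefore $|t_c'|\le2(A+1)\nu\bar\omega_c\le\mu'\bar\omega_c$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

Let $\Gamma$ be the covariance matrix of $\epsilon^{(0)}$, with autocovariances $\gamma_k$. Under Condition 2, $\sum_k|\gamma_k|<\infty$, and the eigenvalues of $\Gamma$ are bounded away from zero and infinity.

**Lemma 6.** *If $a\in\mathbb R^{n_0}$ is deterministic, $|a|_2=1$ and $|a|_\infty\to0$, then $a^\top\epsilon^{(0)}/(a^\top\Gamma a)^{1/2}\xrightarrow DN(0,1)$.*

**Proof.** Let $\epsilon_i^{[m]}=\mathbb E(\epsilon_i\mid\xi_{i-m},\dots,\xi_i)$. Lemma 1 of Liu and Wu (2010) gives
$$\Big\|\sum_ia_i(\epsilon_i-\epsilon_i^{[m]})\Big\|_2\le C\sum_{t>m}\Delta_t.$$
For large fixed $m$, the variance of $\sum_ia_i\epsilon_i^{[m]}$ is therefore bounded below. By the Berry–Esseen bound for $m$-dependent variables (Chen and Shao, 2004, Theorem 2.6), the standardized sum is within Kolmogorov distance $C_m\sum_i|a_i|^{q\wedge3}\to0$ of $N(0,1)$. Let $m\to\infty$. ∎

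**Proof of Theorem 2.** By passing to subsequences, we may assume that one regime holds throughout. Since $1/\theta>1$, the definitions give
$$k_0\sqrt L\,\mu_*(n_0)\le2\mathcal B(k_0,n_0)\tag{S3.2}$$
whenever $\mathcal B(k_0,n_0)\le1$. In particular, $\mu\to0$. Similarly, whenever $\mathcal B(s_0,n_1)\le1$,
$$\max\Big\{\frac{s_0\mu_*'}R,\ s_0\mu_*(n_1)\Big\}\le\frac{s_0L}{\sqrt{n_1}}+\Big(\frac{s_0^\theta\varrho_{n_0}}R\Big)^{1/\theta}\le2\mathcal B(s_0,n_1).\tag{S3.3}$$
Theorem 1 therefore applies in regime (a). It also applies in regime (b), by (S3.1). In both regimes, (S3.2) gives $\sqrt{n_0}\,\mu h\le2a_n\mathcal E\to0$.

*The bias.* Let $t$ and $t'$ be the imbalances of $(\hat z,\hat z')$. In regime (a), direct expansion with $u=\hat w-w$ gives
$$\hat b_j-\beta_j^*=\langle\hat z,\epsilon^{(0)}\rangle+\langle\hat z',\epsilon^{(1)}\rangle-t^\top\delta+t'^\top u.$$
Given the designs, the second term has mean zero and variance at most $CR^2/n_1=C/(n_0L)$. By (S2.1) and (S2.3),
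$$|t^\top\delta|=O_{\mathbb P}(\mu h),\qquad|t'^\top u|=O_{\mathbb P}(\mu's_0\lambda_1+\mu h).$$
Moreover, $\sqrt{n_0}\,\mu's_0\lambda_1=c_\lambda a_ns_0\mu_*'/R\to0$ by (S3.3).

In regime (b), the error is $\langle\hat z,\epsilon^{(0)}\rangle-t^\top\delta+t^\top u$. If $h\ge s_0\lambda_1$, then $t^\top u=O_{\mathbb P}(\mu h)$. Otherwise,
$$|t^\top u|\le|u_j|+\|\hat z\|_n\|X^{(0)}u\|_n=O_{\mathbb P}(\sqrt{s_0}\,\lambda_1)=O_{\mathbb P}(\mathcal E/\sqrt{n_0}).$$

In regime (c), $k_0=s_0$. By (S3.2), the bounds (S2.3) apply to the target fit with $h=0$. The bias is then $O_{\mathbb P}(\mu s_0\lambda_0)=O_{\mathbb P}(a_n\mathcal E/\sqrt{n_0})$.

In every regime we conclude that
$$\sqrt{n_0}\,(\hat b_j-\beta_j^*)=n_0^{-1/2}\hat z^\top\epsilon^{(0)}+o_{\mathbb P}(1).$$

*The leading term.* The constraint at $c=j$ gives $\|\hat z\|_n\,\omega_j^{(0)}\ge1-\mu\bar\omega_j=1-o_{\mathbb P}(1)$. Hence $1/\|\hat z\|_n=O_{\mathbb P}(1)$ and $|\hat z|_\infty/|\hat z|_2=O_{\mathbb P}(n_0^{-1/4})$. Put $\sigma^2=\hat z^\top\Gamma\hat z/n_0$. Both $\sigma$ and $1/\sigma$ are $O_{\mathbb P}(1)$. The weights depend only on the designs, so Lemma 6, applied conditionally, yields
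$$\sqrt{n_0}\,(\hat b_j-\beta_j^*)/\sigma\xrightarrow DN(0,1).$$

*The variance estimator.* Let $\rho=\|X^{(0)}(\hat\beta-\beta^*)\|_n$. Theorem 1, or (S2.3) in regime (c), gives $\rho^2=o_{\mathbb P}(n_0^{-1/2})$. Replacing residuals by errors changes each $\hat\gamma_k$ by at most $2\rho\|\epsilon^{(0)}\|_n+\rho^2$.

With $q'=q\wedge4$, Lemma 1 of Wu and Pourahmadi (2009) gives $\|\sum_{i\le n}(\epsilon_i\epsilon_{i+k}-\gamma_k)\|_{q'/2}\le Cn^{2/q'}$, uniformly in $k$. The operator norm of $\hat\Gamma-\Gamma$ is thus at most
$$2\sum_{k=0}^l|\hat\gamma_k-\gamma_k|+2\sum_{k>l}|\gamma_k|=O_{\mathbb P}(ln_0^{-1/4}+ln_0^{2/q'-1})+o(1)=o_{\mathbb P}(1).$$
Hence $\hat\sigma/\sigma\to1$ in probability, which completes the proof. ∎

## S4 Proof of Theorem 3

We first construct a process that is rarely active, has small dependence measures, and can stay constant over the whole target sample.

**Lemma 7.** *Let $\alpha\le1/2$, $\pi\in[1/p,1/4]$ and $n\ge1$. For large $p$, there is a centered stationary causal process $D_i\in[-1,1]$ with $\mathbb P(D_1=\dots=D_n=1)\ge\pi/2$ and*
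$$\sup_{m\ge0}\,(m+1)^\alpha\sum_{t\ge m}\|D_t-D_t'\|_\iota\le C\pi^{1/\iota}n^{1/2+\alpha}L^9.$$

**Proof.** Choose an integer $g\le2L$ with $\pi\le2^{-g}<2\pi$, and put $m_1=\lceil nL^6\rceil$. For i.i.d. $\zeta_i\sim N(0,I_g)$, define
$$Y_i=m_1^{-1/2}\sum_{t=0}^{m_1-1}\zeta_{i-t},\qquad U_i=\operatorname{sign}(Y_i),\qquad S_i=1\wedge\Big(L^2\min_{c\le g}|Y_{ic}|\Big).$$
Let $F(u)=u_1\mathbb I(u_2=\dots=u_g=1)$ and $D_i=S_iF(U_i)$. By symmetry, $\mathbb ED_i=0$.

The probability that $\min_c|Y_{1c}|<2L^{-2}$ is at most $2gL^{-2}$. Up to time $n$, each coordinate of $Y_i$ has independent increments of variance $2/m_1$. Kolmogorov's inequality gives
$$\mathbb P\Big(\max_{i\le n}|Y_i-Y_1|_\infty>L^{-2}\Big)\le2gnL^4/m_1\le2gL^{-2}.$$
So with probability $1-O(1/L)$, we have $S_i=1$ and $U_i=U_1$ for all $i\le n$. This event is invariant under reversing the sign of any coordinate process, and is therefore independent of $U_1$. The first claim follows.

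For the second claim, put $W=L^2|Y_t-Y_t'|_\infty$. If $U_t=U_t'$, then $|S_t-S_t'|\le W$. Otherwise some coordinate changes sign, and both $S_t$ and $S_t'$ are at most $W$. In either case,
$$|D_t-D_t'|\le W\{|F(U_t)|+|F(U_t')|\}.$$
The same sign symmetry shows that $W$ is independent of $U_t$, and also of $U_t'$. Hence $\|D_t-D_t'\|_\iota\le C\pi^{1/\iota}L^2\sqrt{g/m_1}$ for $t<m_1$, while $D_t=D_t'$ for $t\ge m_1$. Multiplying by $m_1^{1+\alpha}$ gives the claim. ∎

**Proof of Theorem 3.** We compare a null model with a mixture of sparse alternatives, as in Cai and Guo (2017). Under each alternative, $k$ active covariates are correlated with covariate $j$. Lemma 7 lets us hide them among about $k^2$ covariates that show the same correlation only during the observation period. Take $j=1$ and fix $\Lambda$.

*Step 1: choice of parameters.* One of the two terms in (3.1) is at least $L^{13}/2$. After passing to a subsequence, one of the following cases holds throughout.

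- Case 1: the first term is this large. Set $m=n_0$ and $k=\lfloor(s_0\wedge\sqrt{n_0}h)/2\rfloor$.
- Case 2: the second term is this large. Set $m=n_1$ and $k=\lfloor s_0/2\rfloor$.

In both cases $kn_0/m\to\infty$, $k^2\ll p$ and $\mathcal B(k,m)\ge L^{13}/6$.

If $k\ge\sqrt m$, replace $k$ by $k\wedge m$ and set $D_{ic}=0$. We still have $k\ge\sqrt m$ and $kn_0/m\to\infty$. Call this the independent construction.

If $k<\sqrt m$, then
$$\Pi k^\theta/\sqrt m\ge L^{10}/7.\tag{S4.1}$$
This rules out $\Pi\le n_0^{1/\iota}$, which would hold if $\alpha>1/2-1/\iota$ and $p\le n_0^{\iota/2}$. The hypotheses therefore force $\alpha=\bar\alpha$. For a large constant $H_0$, let $(D_{ic})_i$, $c\ge2$, be independent copies of the process in Lemma 7, with $n=n_0$ and $\pi=H_0k^2/p$. Call this the dependent construction.

In both constructions, put
$$b=m^{-1/2},\qquad b'=\frac b{1+kb^2},\qquad\ell=\frac{2\Lambda}{\sqrt{n_0}\,kb'}\le\frac{4\Lambda}k\sqrt{\frac m{n_0}}.$$
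Then $kb^2\le1$ and $\ell\sqrt k\to0$.

*Step 2: the models.* Form $k$ disjoint groups of $\lfloor(p-1)/k\rfloor$ indices from $\{2,\dots,p\}$. Let $J$ be either empty or a set containing one index from each group. For the target, draw i.i.d. pairs $(y_i,Z_i)\sim N(0,I_{1+p})$, independent of $D$. Put $\tilde Z_i=Z_i+by_i\mathbf 1_J$ and
$$x_{i1}=Z_{i1},\qquad x_{ic}=\begin{cases}\tilde Z_{ic}+\ell x_{i1},&c\in J,\\ \tilde Z_{ic}+\ell D_{ic}x_{i1},&c\notin J,\ c\ge2.\end{cases}$$
The variable $\epsilon_i=y_i-b'\mathbf 1_J^\top\tilde Z_i$ is normal, is independent of $\tilde Z_i$, and has variance $(1+|J|b^2)^{-1}\in[1/2,1]$. Thus
$$y_i=x_i^\top\beta^J+\epsilon_i,\qquad\beta^J=b'(\mathbf 1_J-\ell|J|e_1),$$
with errors independent of the covariate process. We have $\beta_1^\emptyset=0$, whereas $\beta_1^J=-2\Lambda/\sqrt{n_0}$ for nonempty $J$. Also, $\beta^J$ has at most $k+1\le s_0$ nonzero entries.

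In Case 1, give all sources independent standard normal responses and covariates. Their contrasts have $\ell_1$ norm at most $(k+2\Lambda)/\sqrt{n_0}\le h$. In Case 2, let the source observations be independent copies of $(y_i,\tilde Z_i)$. Their coefficient is $b'\mathbf 1_J$, so their contrasts have norm at most $2\Lambda/\sqrt{n_0}\le h$.

*Step 3: Condition 1.* The covariance of $\tilde Z_i$ has eigenvalues in $[1,2]$, so the sources satisfy the condition. For the target, the $D_{ic}$ are centered and independent across $c$. Burkholder's inequality gives, uniformly over unit vectors $v$,
$$\|v^\top(x_i-\tilde Z_i)\|_\iota\le C\ell(\sqrt k+1)\to0.$$
Hence $\lambda_{\min}(\Sigma^{(0)})\ge1/2$ eventually, and $\phi_0\le2\sqrt2\,\|Z\|_\iota+o(1)$.

For $t\ge1$, the same inequality gives $\phi_t\le C\ell\|D_t-D_t'\|_\iota$. This is zero in the independent construction. In the dependent construction, Lemma 7 and (S4.1) bound the contribution of these lags to Condition 1 by
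$$C\ell\,(H_0k^2/p)^{1/\iota}\,n_0^{1/2+\alpha}L^9=O\Big(\frac{L^9\sqrt m}{\Pi k^\theta}\Big)=O(1/L).$$
Since $2\sqrt2<3$, all the models eventually belong to $\mathcal P$.

*Step 4: indistinguishability.* In the dependent construction, reveal the paths $(D_{ic})_{i\le n_0}$ as additional data, replacing them by the constant path 1 for $c\in J$. This can only increase total variation distances.

Condition on all responses and on the first column of each design, whose joint law does not depend on $J$. The data belonging to the remaining columns are then independent across $c$. They have one law $F_0$ for $c\notin J$ and another law $F_1$ for $c\in J$.

Let $V=0$ in Case 1 and $V=b^2\sum_{k'=1}^M|y^{(k')}|_2^2$ in Case 2. The formula for a Gaussian mean shift gives
$$\mathcal I:=\int\Big(\frac{dF_1}{dF_0}\Big)^2dF_0\le\begin{cases}\exp\{|\ell X_1^{(0)}+by^{(0)}|_2^2+V\}&\text{(independent construction)},\\ (2/\pi)\exp\{b^2|y^{(0)}|_2^2+V\}&\text{(dependent construction)}.\end{cases}$$
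In the first line, $\ell\le4\Lambda/\sqrt{n_0}$. With probability tending to one, either exponent is at most a constant $C_1$ that depends only on $\Lambda$ and $M$.

Now choose the index in each group uniformly and independently. The conditional second moment of the mixture likelihood ratio equals
$$\Big(1+\frac{\mathcal I-1}{\lfloor(p-1)/k\rfloor}\Big)^k\le\exp(2k^2\mathcal I/p).$$
On the event just described, this tends to one in the independent construction, and is at most $\exp(4e^{C_1}/H_0)$ in the dependent construction. The total variation distance $\mathrm{TV}$ between the mixture and the null model therefore satisfies
$$\limsup\mathrm{TV}\le\tfrac12\{\exp(4e^{C_1}/H_0)-1\}^{1/2}.$$

The values of $\beta_1^*$ under the null model and the mixture differ by $2\Lambda/\sqrt{n_0}$. Every estimator thus errs by at least $\Lambda/\sqrt{n_0}$, with probability at least $(1-\mathrm{TV})/2$, under one of the models. Letting $H_0\to\infty$ proves the theorem. ∎

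## Bibliography

Adamek, R., Smeekes, S., and Wilms, I. (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics*, 235:1114–1143.

Armstrong, T. B., Kolesár, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society Series B*, 80:597–623.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80:2369–2429.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *The Annals of Applied Probability*, 18:1848–1869.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

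Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *The Annals of Probability*, 32:1985–2028.

Chernozhukov, V., Härdle, W. K., Huang, C., and Wang, W. (2021). LASSO-driven inference in time and space. *The Annals of Statistics*, 49:1702–1735.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20:1893–1901.

Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47:99–108.

Han, Y. and Tsay, R. S. (2020). High-dimensional linear regression for dependent data with applications to nowcasting. *Statistica Sinica*, 30:1797–1827.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

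Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

Liu, L. and Zhang, D. (2021). A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.

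Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory*, 26:1218–1245.

Liu, Z., Jia, S., and Guo, X. (to appear). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*, doi:10.5705/ss.202025.0335.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Wong, K. C., Li, Z., and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *The Annals of Statistics*, 48:1124–1142.

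Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statistica Sinica*, 19:1755–1768.

Wu, W. B. and Wu, Y. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10:352–379.

Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.
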